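# The Price of Multilevel Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel explanation of a black-box model is a tree with local explanations at the leaves, a global explanation at the root, and group explanations in between. Since its levels must be nested, each may be less faithful than a grouping optimized on its own. We ask how many groups a single tree needs in order to match, for every $k$, the fidelity of the best $k$ groups. For any explanation class and any loss, $k^4$ groups suffice. The exponent 4 is optimal for linear explanations, even if the loss may grow by an arbitrary constant factor. When groups must be convex regions of $\mathbb R^d$, we determine the optimal exponent in every dimension. It is

$$\rho_d=\min_{r\ge1}\ \big(r+1+r^{-1}+\dots+r^{2-d}\big)\qquad(d\text{ terms}).$$

For unrestricted groups and least-squares explanations with $p$ parameters, every exponent above $\rho_p$ is attainable at a constant factor in loss, with no assumption on conditioning. This is optimal for $p=2$. For every $p$, it is optimal up to replacing $p$ by $p-1$, in the worst case over constraints on the explanations. We also determine how well the prunings of one decision tree can compete with optimal decision trees of all sizes.

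| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | $d\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho_d$ | 1 | 2 | 3 | 3.611 | 3.834 | 3.925 | $4-(4+o(1))2^{-d}$ |

*Table 1: The optimal exponent for convex groups in $\mathbb R^d$, rounded to three decimals.*

## 1 Introduction

An atlas is easy to read because districts lie inside provinces and provinces lie inside countries. Explanations benefit from the same consistency. A lender may describe its credit model to a regulator through four types of applicants, and to its own analysts through forty. The two accounts are much easier to reconcile if the forty types subdivide the four. But the best division into four types may cut across the best division into forty, so consistency has a cost.

Ramamurthy, Vinzamuri, Zhang and Dhurandhar [1] proposed model agnostic multilevel explanations (MAME) to provide such nested accounts. Their method progressively fuses LIME explanations [2] and refits an explanation at each node of the resulting tree. They evaluate it by plotting fidelity against the number of groups. This leaves open how good that curve can be. Does a tree that is faithful at every level exist at all?

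In this paper we answer this question for all tree-building methods at once. With one feature and an intercept, there may be no tree that comes within a given factor of the optimal $k$-group loss using $O(k)$ groups. A polynomial number of groups always suffices, however, independently of the size of the dataset. The best degree is exactly 4 in general, and exactly $\rho_d$ for convex groups in $\mathbb R^d$.

These numbers arise as follows. A tree can adopt the optimal partitions for a sequence of budgets $a_0,a_1,\dots$ by overlaying them. Sizes multiply under overlay, so their logarithms add. Choosing the budgets is then a bidding game in which each new bid is paid on top of all earlier ones. In dimension $d$, geometry ensures that only the last $d$ bids are paid, and $\rho_d$ is the value of that game. The main work is to show that no tree can escape the game, and to obtain the same saving when groups are not convex.

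## 2 Related Work

Local explanations have been aggregated by selecting representatives [2], by merging rules [3], by fusion penalties [1], and by partitioning the input space [4, 5]. To our knowledge, none of these works bounds the fidelity of one hierarchy against optimal groupings of all sizes.

Such bounds are known for metric clustering. One hierarchy approximates $k$-center, $k$-median or $k$-means within a constant for every $k$ [6, 7, 8]. Arutyunova and Röglin [9] found the exact constants for radius and diameter. These arguments use a triangle inequality. They extend to LIME losses when all local Gram matrices are comparable, but Theorem 3.3(c) shows that their conclusion fails in general. Successive refinement [11, 12] is the corresponding question in rate-distortion theory.

The closest work is that of Chrobak, Kenyon, Noga and Young [10]. Through online bidding, they show that nested *sets of centers* of size $4k$ match the optimal $k$-median cost, even without a metric, and that 4 is optimal. There, a client may change centers freely, so the *groups* are not nested. We borrow their bidding viewpoint, and Appendix C adapts the product structure of their hard instance. Nesting the groups moves the 4 into the exponent and makes the answer depend on dimension.

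We also use three familiar techniques. Counting the cells of an overlay by extreme points appears in Weibel's work on Minkowski sums [13] and in the proof of the fractional Helly theorem [14]. Lemma D.1 uses the column pivoting of Businger and Golub [15]. Lemma A.1 is an instance of the principle that geometric strategies are optimal in search games [16].

## 3 Method

Let $X$ be a set of $n$ examples and $\Theta$ a set of explanations. Each example has a loss $\ell_x:\Theta\to[0,\infty)$. For a group $S\subseteq X$ and a partition $P$ of $X$, put

$$\ell_S=\sum_{x\in S}\ell_x,\qquad L(S)=\min_{\theta\in\Theta}\ell_S(\theta),\qquad L(P)=\sum_{S\in P}L(S).$$

We assume that the minima are attained. Refining a partition never increases $L$. Let $\mathrm{OPT}_k$ be the least loss of a partition into at most $k$ groups.

A *LIME instance with $p$ parameters* has $\Theta\subseteq\mathbb R^p$ and uses the fidelity term of [1]:

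$$\ell_x(\theta)=\sum_{z\in\mathcal N_x}\psi(x,z)\big(f(z)-g(z)^T\theta\big)^2. \tag{1}$$

Here $f$ is the black box, $g$ is a feature map, $\mathcal N_x$ is a finite neighborhood, and $\psi\ge0$. An intercept counts as a parameter. Sparsity and other constraints can be imposed through $\Theta$.

A *tree* is a family of nonempty subsets of $X$, called nodes, that contains $X$ and the singletons, and in which any two nodes are nested or disjoint. A *cut* is a partition of $X$ into nodes. A tree is *$(C,K,\rho)$-faithful* if for every $k\ge1$ it has a cut $P$ with

$$|P|\le Kk^\rho\qquad\text{and}\qquad L(P)\le C\cdot\mathrm{OPT}_k. \tag{2}$$

Throughout, $C,K\ge1$ and $\rho\ge0$. The *exponent* of a class of instances is the infimum of those $\rho$ for which some $C$ and $K$ work on every instance of the class. Our upper bounds use a single chain of levels, while our lower bounds allow arbitrary cuts.

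A group is easier to describe if it is a region of the input space. In the *convex setting* we have $X\subset\mathbb R^d$, and we admit only partitions whose groups have pairwise disjoint convex hulls. This applies both to $\mathrm{OPT}_k$ and to the cuts of the tree. Decision trees and nearest-prototype rules produce such partitions.

Finally, define

$$\varphi_d(r)=\sum_{i=0}^{d-1}r^{1-i},\qquad \rho_d=\min_{r\ge1}\varphi_d(r). \tag{3}$$

> **Algorithm 1: A multilevel explanation from flat explanations**
>
> **Input:** Losses $\ell_x$ and budgets $a_0\le\dots\le a_{m^*}$ with $a_{m^*}\ge n$.
>
> i) For each $j$, find an optimal partition $O_j$ into at most $a_j$ groups. Let $\Gamma_j$ be its set of explanations.
>
> ii) Form levels $P_0,\dots,P_{m^*}$ in one of two ways.
>
> - *Overlay.* Let $P_m$ be the common refinement of $O_0,\dots,O_m$.
> - *Merging with window $w$.* Let $P_{m^*+1}$ consist of singletons. For $m=m^*,\dots,0$, label each group of $P_{m+1}$ by its signature (Lemma D.1) for the sets $\Gamma_j$ with $m-w<j\le m$, and by its best explanation in each $\Gamma_j$ with $j\le m-w$. Merge groups with equal labels to obtain $P_m$.
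>
> iii) Add the root and the singletons, and refit the explanation at every node.

### 3.1 Guarantees

We begin with convex groups. All proofs are in the appendix.

**Theorem 3.1 (Convex groups).** *For every $d\ge1$, the exponent of the convex setting in $\mathbb R^d$ is exactly $\rho_d$.*

*(a) For arbitrary losses there is a $(1,K_d,\rho_d)$-faithful tree, where $K_d$ depends only on $d$.*

*(b) For every $\rho<\rho_d$ and all $C,K$, there is an instance with no $(C,K,\rho)$-faithful tree. Its black box is a binary classifier, and its loss is squared error on a dataset with multiplicities. The explanations may be either the affine functions or the constants.*

We next allow arbitrary groups, as in [1].

**Theorem 3.2 (Arbitrary groups).** *The exponent of the class of all instances is exactly 4.*

*(a) Every instance has a $(1,1,4)$-faithful tree.*

*(b) For every $\rho<4$ there is a $p$ such that, for all $C,K$, some LIME instance with $\Theta=\mathbb R^p$ has no $(C,K,\rho)$-faithful tree. This remains true if each explanation may use only one feature and an intercept.*

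When the number of parameters is fixed, the sequence $\rho_p$ reappears, although groups need not be convex.

**Theorem 3.3 (Few parameters).** *Consider LIME instances with $p$ parameters and arbitrary groups.*

*(a) For every $\rho>\rho_p$ there are $C,K$, depending only on $p$ and $\rho$, such that every instance has a $(C,K,\rho)$-faithful tree.*

*(b) If $p\ge2$ and $\rho<\rho_{p-1}$, then for all $C,K$ some instance with a finite set $\Theta\subset\mathbb R^p$ has no $(C,K,\rho)$-faithful tree.*

*(c) For $\Theta=\mathbb R^2$ the exponent is exactly 2. More precisely, fix $C$ and let $n\ge4$ be a power of 4. There is an instance with $n$ examples, one feature and an intercept on which every tree needs, for some $k\le\sqrt n$, at least $k\sqrt n/(\log_2n+2)$ groups to reach loss $C\cdot\mathrm{OPT}_k$.*

Thus the exponent of LIME instances with $p$ parameters lies in $[\rho_{p-1},\rho_p]$, and its distance from 4 is of order $2^{-p}$. The factor $\sqrt n$ in (c) is optimal up to the logarithm. Indeed, the root, an optimal partition into $\lfloor\sqrt n\rfloor$ groups, and the singletons always reach $\mathrm{OPT}_k$ with at most $k\sqrt n$ groups.

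## 4 Applications

We draw consequences in three settings.

**Side information.** On public datasets, [1] sorts the examples by prediction and fuses only neighbors, so every group is an interval of that order. This is the convex setting with $d=1$. The proof of Theorem 3.1(a) gives one tree that matches the best $k$ intervals with at most $4k$ intervals, for every $k$. Against unrestricted groupings, no choice of prior graph or penalty avoids the lower bounds, since they hold for every tree.

**Pruning decision trees.** It is standard to grow one decision tree and prune it to the desired size [19]. Let the benchmark be the best decision tree with $k$ leaves. The overlay version of Algorithm 1 then yields a decision tree: attach a copy of the next optimal tree at each leaf and delete the branches without data.

The lower bound in Appendix B uses only benchmark partitions into parallel slabs, and these are decision trees. Hence the exponent for pruning oblique trees in $\mathbb R^d$ is exactly $\rho_d$. In unbounded dimension the slabs can be taken orthogonal to the axes, so the exponent for axis-parallel trees is exactly 4.

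**Approximate and randomized methods.** If step i) of Algorithm 1 is solved within a factor $\alpha$, the upper bounds hold with $C$ multiplied by $\alpha$.

Randomization does not lower the exponents in Theorems 3.1 and 3.2. Their lower bounds test only $M$ budgets, where $M$ does not depend on $C$ or $K$. If a random tree satisfied both inequalities of (2) in expectation, Markov's inequality would give one outcome satisfying them at all these budgets with constants $3MC$ and $3MK$.

## 5 Conclusion

We have shown that nesting explanations costs a polynomial number of groups. The degree is exactly 4 in general and exactly $\rho_d$ for convex groups in $\mathbb R^d$.

These are worst-case results. The hard instances use widely separated scales, and the upper bounds assume a solver for the flat problem. For arbitrary groups and fixed $p\ge3$ we have not found the exact exponent. The constraint set in Theorem 3.3(b) is built for that proof. For $\Theta=\mathbb R^p$ our results give only that the exponent lies in $[2,\rho_p]$ and tends to 4 as $p$ grows. It would be interesting to determine it.

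## A Technical Lemmas

### A.1 Exponents and budgets

Clearly $\rho_d=d$ for $d\le3$. For $d\ge4$ we have $\varphi_d'(1)<0$, so the minimizer in (3) exceeds 1. For $r>1$,

$$\varphi_d(r)=\Big(4+\frac{(r-2)^2}{r-1}\Big)(1-r^{-d}).$$

Hence $\rho_d\le\varphi_d(2)=4-2^{2-d}$.

For large $d$ the minimizer $r$ lies in $[1.2,2]$, because $\varphi_d$ increases beyond 2 and exceeds 4 on $[1,1.2]$. Then $\varphi_d(r)\le4$ gives $(2-r)^2=O(1.2^{-d})$, so $r^{-d}=(1+o(1))2^{-d}$. Since $\rho_d\ge4(1-r^{-d})$, we obtain $\rho_d=4-(4+o(1))2^{-d}$.

In the upper bounds, the root handles $k=1$ and the singletons handle $k\ge n$. For any other $k$ we use the level $P_m$, where $m$ is least with $a_m\ge k$. If $a_j=\lfloor2^{r^j}\rfloor$ with $r>1$, this gives

$$r^m\le r\log_2k,\qquad\text{and hence}\qquad 2^{\,r^m+\dots+r^{m-d+1}}\le k^{\varphi_d(r)}. \tag{4}$$

### A.2 A criterion for lower bounds

**Lemma A.1 (Bidding with memory $d$).** *Let $\rho<\rho_d$. For large $N$, no sequence $0<x_1\le\dots\le x_N$ satisfies*

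$$\sum_{i=0}^{d-1}x_{l+1-i}\le\rho\,x_l\qquad(1\le l<N),$$

*where terms with nonpositive index are omitted.*

*Proof.* Such a sequence has $x_{l+1}\le4x_l$. Put $T=N-d$ and $r=(x_N/x_d)^{1/T}\ge1$. Divide the inequality by $x_l$, average over $d\le l<N$, and apply the AM–GM inequality:

$$\rho\ge\sum_{i=0}^{d-1}\Big(\prod_{l=d}^{N-1}\frac{x_{l+1-i}}{x_l}\Big)^{1/T}.$$

For $i=0$ the product is $r^T$. For $i\ge1$ it telescopes to

$$\prod_{t=1}^{i-1}\frac{x_{d-t}}{x_{N-t}}\ge4^{-d^2}r^{(1-i)T}.$$

Thus $\rho\ge4^{-d^2/T}\varphi_d(r)\ge4^{-d^2/T}\rho_d$, which is false for large $N$. ∎

Write $\mu(S)=|S|/n$. This measure counts distinct examples and ignores multiplicities in the loss. For positive integers $d,M,q$, call an instance *$(d,M,q,C)$-rigid* if, for each $i\in\{1,\dots,M\}$, certain subsets of $X$ can be declared *$i$-thin* so that the following two conditions hold.

**(R1)** If $1\le h\le d$, $b_1<\dots<b_h$, and $T_t$ is $b_t$-thin for each $t$, then
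$$\mu(T_1\cap\dots\cap T_h)\le q^{2d-b_1-\dots-b_h}.$$

**(R2)** Let $P_1,\dots,P_M$ be admissible partitions with $L(P_j)\le C\cdot\mathrm{OPT}_{q^j}$. Then there is $G\subseteq X$ with $\mu(G)\ge1/2$ such that, whenever $S\in P_j$ and $\mu(S\cap G)\ge q^{-5M}$, the set $S\cap G$ is $i$-thin for some $i\ge j$.

**Lemma A.2 (Rigid instances have no faithful tree).** *For every $d$ and $\rho<\rho_d$ there is $M>d$ such that, for all $C,K$ and $q>2MK$, no $(d,M,q,C)$-rigid instance has a $(C,K,\rho)$-faithful tree.*

*Proof.* Choose $\rho'\in(\rho,\rho_d)$, and take $N>d$ from Lemma A.1 for $\rho'$. Choose an integer $j_0\ge(2d+5)/(\rho'-\rho)$, and put $M=4^Nj_0$.

Suppose a faithful tree exists. For $1\le j\le M$, let $P_j$ be its cut for $k=q^j$, and take $G$ from (R2). Call $S\in P_j$ *light* if $\mu(S\cap G)<q^{-\rho j-1}$. The light groups of all $M$ cuts cover a part of $G$ of measure at most $MK/q<1/2$. So some example of $G$ lies in no light group. Let $S_j\in P_j$ contain this example, and put $T_j=S_j\cap G$.

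Since $\rho j+1\le5M$, the set $T_j$ is $i(j)$-thin for some $i(j)\ge j$. The nodes $S_j$ share an example, so they form a chain. Therefore the intersection of any of the sets $T_1,\dots,T_j$ is one of them, and has measure at least $q^{-\rho j-1}$.

Define $x_0=j_0$ and $x_{l+1}=i(x_l+1)$ for as long as $x_l<M$. This sequence is strictly increasing. Apply (R1) to the last $\min(d,l+1)$ of the sets $T_{x_0+1},\dots,T_{x_l+1}$. Omitting nonpositive indices on the left, we get

$$\sum_{t=0}^{d-1}x_{l+1-t}\le\rho(x_l+1)+1+2d\le\rho x_l+2d+5\le\rho'x_l.$$

In particular $x_l\le4^lj_0$, so $x_1,\dots,x_N$ are all defined. They contradict Lemma A.1. ∎

## B Proof of Theorem 3.1

### B.1 Upper bound

**Lemma B.1 (Overlay).** *Let $O_0,\dots,O_m$ be partitions of $X\subset\mathbb R^d$, each having groups with pairwise disjoint convex hulls. Put $h=\min(d,m+1)$. Their common refinement has at most $\sum_{|J|=h}\prod_{j\in J}|O_j|$ groups.*

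*Proof.* Consider a nonempty group $\bigcap_jS_j$ with $S_j\in O_j$, and put $Q_j=\operatorname{conv}S_j$. Let $z$ be the unique point of least norm in $\bigcap_jQ_j$. The hulls within one partition are disjoint, so $z$ determines every $S_j$.

Suppose $z\ne0$. The sets $Q_j$ and the open ball $\{y:|y|<|z|\}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of these convex sets has no common point, and it must include the ball. So $z$ is the point of least norm in $\bigcap_{j\in J}Q_j$ for some $J$ with $|J|\le d$. We may enlarge $J$ to size $h$. If $z=0$, any $J$ of size $h$ works.

The group is therefore determined by $J$ and $(S_j)_{j\in J}$. ∎

Run the overlay version of Algorithm 1. Two disjoint nodes either are both singletons or lie in different groups of some $O_j$, so all cuts are admissible. Also $L(P_m)\le\mathrm{OPT}_{a_m}\le\mathrm{OPT}_k$.

Put $A_j=a_0+\dots+a_j$. The $(i+1)$-st largest element of $J$ is at most $m-i$, so Lemma B.1 gives

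$$|P_m|\le\prod_{i=0}^{h-1}A_{m-i}.$$

For $d\le3$, take $a_j=2^j$. Then $A_m<4k$ and $|P_m|\le(4k)^d$.

For $d\ge4$, take $a_j=\lfloor2^{r^j}\rfloor$, where $r>1$ is the minimizer in (3). Since $r^j-r^{j-i}\ge i(r-1)$ for $0\le i\le j$, we have $A_j\le c\,2^{r^j}$ with $c=\sum_{i\ge0}2^{-i(r-1)}$. By (4), $|P_m|\le c^dk^{\rho_d}$. This proves (a). ∎

### B.2 Lower bound

Take $M$ from Lemma A.2. We construct a rigid instance for every large $q$, using two standard facts.

- The nonempty compact convex subsets of a cube form a compact space in the Hausdorff metric. If $Q_t\to Q$ in this space, then $\operatorname{vol}(Q_t\triangle Q)\to0$ [18].
- For independent uniform samples from the unit cube, the empirical measure converges almost surely to volume, uniformly over convex subsets of the cube [17].

Fix vectors $u_1,\dots,u_M\in\mathbb R^D$ with nonnegative coordinates summing to 1, any $d$ of which are linearly independent. For the theorem, take $D=d$ and $u_i$ proportional to $(1,i,\dots,i^{d-1})$. For the statement on axis-parallel trees in Section 4, take $D=M$ and the coordinate vectors.

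On $U=[0,1)^D$ define the slab index

$$s_i(x)=\lfloor q^i\langle u_i,x\rangle\rfloor\in\{0,\dots,q^i-1\}.$$

Give each slab a color $\chi_i(s)\in\{0,1\}$. For $b\in\{0,1\}$ put

$$U_j^b=\{x\in U:\ \chi_i(s_i(x))=b\text{ for all }i\ge j\}.$$

Call a compact convex set $Q\subseteq[0,1]^D$ *$j$-wide* if, for every $i\ge j$, the range of $\langle u_i,\cdot\rangle$ on $Q$ has length at least $q^{1-i}$.

**Lemma B.2 (Coloring).** *For large $q$, the colors can be chosen so that $\operatorname{vol}(Q\cap U_j^b)>0$ for all $j$, both $b$, and every $j$-wide $Q$ with nonempty interior.*

*Proof.* Put $\Lambda=\lfloor q/(4M^2)\rfloor$. We first find a progression $y_t=y+tv$, $0\le t\le\Lambda$, in the interior of $Q$ such that for each $i\ge j$ the values $s_i(y_t)$ are distinct.

The set $\Delta=\operatorname{int}Q-\operatorname{int}Q$ is convex and symmetric. For each $i\ge j$ choose $v_i\in\Delta$ with $\langle u_i,v_i\rangle\ge q^{1-i}/2$. Let

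$$\bar v=\frac1M\sum_{i\ge j}\xi_iv_i\in\Delta,$$

where the $\xi_i$ are independent and uniform on $[-1,1]$. Conditionally on the coefficients other than $\xi_i$, the value $\langle u_i,\bar v\rangle$ is uniform on an interval of length at least $q^{1-i}/M$. Its absolute value is therefore below $q^{1-i}/(4M^2)$ with probability at most $1/(2M)$.

Fix an outcome avoiding all these events. Write $\bar v=y'-y$ with $y,y'\in\operatorname{int}Q$, and set $v=\bar v/\Lambda$. Then $|\langle u_i,v\rangle|\ge q^{-i}$ for all $i\ge j$, which gives the progression.

For any progression in $U$, the table $(s_i(y_t))_{i,t}$ is determined by the position of $(y,v)\in\mathbb R^{2D}$ relative to at most $M(\Lambda+1)q^M$ hyperplanes. An arrangement of $H$ hyperplanes in $\mathbb R^{2D}$ has $O(H^{2D})$ faces [14]. So the number of tables is polynomial in $q$.

Choose all colors independently and uniformly. Fix $j$, $b$ and a table whose entries are distinct in each row $i\ge j$. The events $y_t\in U_j^b$ depend only on the table and the colors. They are independent, and each has probability at least $2^{-M}$. They all fail with probability at most $(1-2^{-M})^{\Lambda+1}$, which is exponentially small in $q$. By a union bound, some coloring succeeds for every $j$, $b$ and such table.

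With this coloring, $Q$ has an interior point in $U_j^b$. The $u_i$ are nonnegative, so a small displacement into the positive orthant changes no slab index. Hence the intersection has positive volume. ∎

**The dataset.** Fix such a coloring. The $j$-wide sets of volume at least $q^{-5M}/2$ form a compact family, on which $\operatorname{vol}(Q\cap U_j^b)$ is continuous and positive. Let $\gamma>0$ be a common lower bound over all $j$ and $b$. Each $U_j^b$ is a disjoint union of at most $A=q^{M^2}$ convex sets. Put

$$\varepsilon=\min\{\gamma/(2A),\ q^{-(d+5)M}/2\}.$$

A large uniform sample gives a set $X\subset U$ with $n>2D/\gamma$, with no $D+1$ points on a hyperplane, and with

$$|\mu(X\cap Q)-\operatorname{vol}Q|\le\varepsilon\quad\text{for every convex }Q\subseteq[0,1]^D. \tag{5}$$

Let $f(x)=\chi_M(s_M(x))$, so that $f=b$ on $U_j^b$. Put $X_0=\emptyset$ and $X_j=X\cap(U_j^0\cup U_j^1)$. Then $X_1\subseteq\dots\subseteq X_M=X$.

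For each subset of $X$, consider the unweighted squared error of the best affine fit to $f$. Let $\delta>0$ be a lower bound on those errors that are nonzero. Choose an integer $W>\max(1,Cn/\delta)$. Give $x\in X_j\setminus X_{j-1}$ multiplicity $W^{M-j}$, so that

$$\ell_x(\theta)=W^{M-j}\big(f(x)-\theta(x)\big)^2.$$

Call a subset of $X$ *$i$-thin* if $\langle u_i,\cdot\rangle$ varies by less than $q^{1-i}$ on it.

**Verification of (R1).** The intersection lies in $h$ slabs with linearly independent normals. Inside the cube, their intersection has volume at most $c\,q^{h-\sum b_t}$, where $c$ depends only on the $u_i$. By (5) and $\varepsilon\le q^{-dM}$, its measure is at most $(c+1)q^{d-\sum b_t}$. This proves (R1) once $q\ge c+1$.

**Verification of (R2).** Take $G=X$. Group the examples by $s_j$, and explain slab $s$ by the constant $\chi_j(s)$. This partition is admissible and makes no error on $X_j$. Hence

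$$C\cdot\mathrm{OPT}_{q^j}\le CnW^{M-j-1}<\delta W^{M-j}.$$

Every example in $X_j$ has multiplicity at least $W^{M-j}$. So for each $S\in P_j$, some affine function agrees with $f$ on $S\cap X_j$.

Suppose $\mu(S)\ge q^{-5M}$, and put $Q=\operatorname{conv}S$. Admissibility gives $S=X\cap Q$, and (5) gives $\operatorname{vol}Q\ge q^{-5M}/2$. If $Q$ were $j$-wide, then $S$ would contain at least $n(\gamma-A\varepsilon)>D$ points of each of $U_j^0$ and $U_j^1$. An affine function would then vanish at $D+1$ affinely independent points and equal 1 at another point, which is impossible. So $Q$ is not $j$-wide, and $S$ is $i$-thin for some $i\ge j$.

The instance is rigid, for affine and for constant explanations alike. Lemma A.2 proves (b). ∎

## C Proof of Theorem 3.2

**(a)** Use the overlay version of Algorithm 1 with $a_j=2^{2^j}$. Then $L(P_m)\le\mathrm{OPT}_k$. Since $2^m\le2\log_2k$,

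$$|P_m|\le a_0\cdots a_m=2^{2^{m+1}-1}\le k^4.$$

**(b)** Choose $d$ with $\rho_d>\rho$, take $M$ from Lemma A.2, and let $q>2MK$.

There is one example for each $s\in\prod_{i=1}^M\{0,\dots,q^i-1\}$. Put $z_i=s_i$ for $i<M$ and $z_M=q^Ms_M$. The example is located at

$$x=(z_M-z_1,\dots,z_M-z_{M-1})\in\mathbb Z^{M-1}.$$

These points are distinct, because $x_1$ determines $s_M$. Let $f=z_M$ on the ball of radius $1/3$ about $x$. For a small $\varepsilon\in(0,1/3)$, let $\mathcal N_x$ consist of the points $x\pm\varepsilon^ie_i$ with $i<M$, each with weight $1/2$.

The explanations are the affine functions $\theta_0+\sum_{i=1}^{M-1}\theta_ix_i$, so $p=M$. Write $\theta_M=1-\sum_{i=1}^{M-1}\theta_i$. Then (1) becomes

$$\ell_x(\theta)=(M-1)\Big(\sum_{i=1}^M\theta_iz_i-\theta_0\Big)^2+\sum_{i=1}^{M-1}\varepsilon^{2i}\theta_i^2. \tag{6}$$

Group the examples by $s_j$, take $\theta_0=z_j$, and let $(\theta_1,\dots,\theta_M)$ be the $j$-th unit vector. This uses at most one feature and shows that $\mathrm{OPT}_{q^j}\le n\varepsilon^{2j}$.

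Call a set *$i$-thin* if its examples satisfy a common equation $\sum_{l\ge i}\alpha_lz_l=\alpha_0$ with $\alpha_i\ne0$.

For (R1), fix the coordinates outside $\{b_1,\dots,b_h\}$. The $h$ equations then determine $z_{b_h},\dots,z_{b_1}$ in turn. So the intersection has measure at most $q^{-\sum b_t}$.

For (R2), take $G=X$. We claim that for small $\varepsilon$, every nonempty $S$ with $L(S)\le Cn\varepsilon^{2j}$ is $i$-thin for some $i\ge j$. There are finitely many pairs $(S,j)$, so otherwise one pair would violate the claim along a sequence $\varepsilon\to0$.

Take optimal explanations for $S$ along this sequence. The vectors $(\theta_0,\dots,\theta_M)$ have norm at least $M^{-1/2}$, since $\theta_1+\dots+\theta_M=1$. Normalize them and pass to a subsequence with limit $\alpha\ne0$. By (6), $\alpha_i=0$ for $1\le i<j$, and $\sum_{i\ge1}\alpha_iz_i=\alpha_0$ on $S$. As $S$ is nonempty, some $\alpha_i$ with $i\ge j$ is nonzero. The first such index makes $S$ thin, a contradiction.

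The instance is rigid, and Lemma A.2 applies. The argument is unchanged if $\Theta$ is restricted to explanations with at most one feature and an intercept. ∎

## D Proof of Theorem 3.3

### D.1 Part (a)

For a finite nonempty $\Gamma\subseteq\Theta$, put

$$L(P,\Gamma)=\sum_{S\in P}\min_{\theta\in\Gamma}\ell_S(\theta).$$

The next lemma replaces Lemma B.1. Of the $w$ best explanations of a group, it suffices to remember $p$, because good substitutes for the others can be computed from these.

**Lemma D.1 (Merging).** *In a LIME instance with $p$ parameters, let $P$ be a partition and let $\Gamma_1,\dots,\Gamma_w\subseteq\Theta$ be finite and nonempty. The groups of $P$ can be given signatures such that merging those with equal signatures yields a partition $P'$ with*

$$|P'|\le p!\sum_{1\le|J|\le p}\ \prod_{j\in J}|\Gamma_j|\qquad\text{and}\qquad L(P',\Gamma_j)\le4^{p+2}\,w\,L(P,\Gamma_j)\quad\text{for all }j.$$

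*Proof.* By (1), $\ell_S(\theta)=\|(1,\theta)\|_S^2$ for a seminorm $\|\cdot\|_S$ on $\mathbb R^{p+1}$. Fix $\varepsilon>0$ and put

$$\lambda_j=L(P,\Gamma_j)+\varepsilon,\qquad V_j=\{\lambda_j^{-1/2}(1,\theta):\theta\in\Gamma_j\}.$$

For $S\in P$, let $v_j(S)$ minimize $\|\cdot\|_S$ over $V_j$, and put $\nu_S=\max_j\|v_j(S)\|_S$. Then $\sum_{S\in P}\nu_S^2\le w$.

*Signatures.* Choose $b_1,b_2,\dots$ from $v_1(S),\dots,v_w(S)$, each as far as possible in Euclidean distance from the span of its predecessors. Stop after $p$ choices, or earlier if all the $v_j(S)$ lie in the span. The signature of $S$ is the resulting list $(b_1,\dots,b_h)$. Its entries are linearly independent and come from distinct indices $j$. This gives the bound on $|P'|$.

Let $E$ be the span of the signature. For $v\in\mathbb R^{p+1}$, write its orthogonal projection onto $E$ as $\sum_i\alpha_i(v)b_i$. We claim that

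$$\|\alpha(v_j(S))\|_1\le2^p\quad\text{for all }j. \tag{7}$$

Let $e_1,\dots,e_h$ be the orthonormal basis obtained from the signature by Gram–Schmidt, and put $\delta_i=\langle b_i,e_i\rangle>0$. By the greedy choice, $|\langle v,e_i\rangle|\le\delta_i$ for every $v=v_j(S)$, and in particular for every $b_l$. Since

$$\langle v,e_i\rangle=\alpha_i(v)\,\delta_i+\sum_{l>i}\alpha_l(v)\langle b_l,e_i\rangle,$$

we get $|\alpha_i(v)|\le1+\sum_{l>i}|\alpha_l(v)|$. Downward induction gives $|\alpha_i(v)|\le2^{h-i}$, and (7) follows.

*Substitutes.* Among the vectors $v\in V_j$ with $\|\alpha(v)\|_1\le2^p$, fix one, $v_j^*$, that is closest to $E$. It depends only on $j$ and the signature. By (7), it is no farther from $E$ than $v_j(S)$ is.

If $h=p$, then $E^\perp$ is a line. If $h<p$, then $v_j(S)$ lies in $E$, and hence so does $v_j^*$. In both cases $v_j^*-\tau v_j(S)\in E$ for some $\tau$ with $|\tau|\le1$. Therefore

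$$v_j^*=\tau v_j(S)+\sum_i\big(\alpha_i(v_j^*)-\tau\,\alpha_i(v_j(S))\big)b_i,$$

and so $\|v_j^*\|_S\le(1+2^{p+1})\nu_S\le2^{p+2}\nu_S$.

Explain each group of $P'$ by the element of $\Gamma_j$ corresponding to its vector $v_j^*$. This gives

$$L(P',\Gamma_j)\le\lambda_j\,4^{p+2}\sum_{S\in P}\nu_S^2\le4^{p+2}w\lambda_j.$$

There are finitely many partitions, so one $P'$ occurs along a sequence $\varepsilon\to0$. That partition satisfies the lemma. ∎

Given $\rho>\rho_p$, choose $r>1$ and an integer $w\ge1$ with

$$\varphi_p(r)+\frac{r^{2-w}}{r-1}\le\rho.$$

Run the merging version of Algorithm 1 with $a_j=\lfloor2^{r^j}\rfloor$.

Initially $L(P_{m^*+1},\Gamma_j)\le\mathrm{OPT}_{a_j}$. A step $m\ge j+w$ leaves $L(\cdot,\Gamma_j)$ unchanged, because it merges only groups with the same best explanation in $\Gamma_j$. A step with $j\le m<j+w$ multiplies it by at most $4^{p+2}w$, because $P_m$ refines the partition of Lemma D.1. Hence

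$$L(P_j)\le L(P_j,\Gamma_j)\le(4^{p+2}w)^w\,\mathrm{OPT}_{a_j}.$$

Counting labels and using (4),

$$|P_m|\le p!\,2^w\cdot2^{\,r^m+\dots+r^{m-p+1}}\cdot2^{\,r^{m-w+1}/(r-1)}\le p!\,2^w\,k^\rho.$$

This proves (a). ∎

### D.2 Part (b)

Put $d=p-1$, take $M$ from Lemma A.2, and use the vectors $u_i\in\mathbb R^d$ and the thin sets of Section B.2. Set

$$\eta=\frac1{20M},\qquad R=\sqrt{4MC},\qquad B=\frac{2R}{\eta}.$$

Let $q$ be large, and in particular $q>\max(d,\ 2RB^M,\ 2MK)$.

Call $x\in U$ *bad* if $q^i\langle u_i,x\rangle$ is within $\eta$ of an integer for some $i$. For a single $i$ this has volume at most $4\eta$, as one sees by integrating along a coordinate in which $u_i$ is at least $1/d$. So the bad points have volume at most $1/5$. Choose a large sample $X$ in which at most a quarter of the points are bad and (5) holds with $\varepsilon=q^{-dM}$. Then (R1) holds as in Section B.2.

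Let $f=0$ and $\ell_x(\theta)=\theta(x)^2$, where $\Theta$ consists of the affine functions

$$\theta_{i,s}(x)=B^{-i}\big(q^i\langle u_i,x\rangle-s\big),\qquad1\le i\le M,\quad s\in\{0,\dots,q^i-1\}.$$

This is a LIME instance with $d+1=p$ parameters. Grouping by $s_j$ gives $\mathrm{OPT}_{q^j}\le nB^{-2j}$.

Given partitions as in (R2), fix an optimal explanation for each group. Let $G$ consist of the examples that are not bad and have loss at most $R^2B^{-2j}$ in $P_j$ for every $j$. By Markov's inequality,

$$\mu(G)\ge1-\tfrac14-M\cdot\tfrac1{4M}=\tfrac12.$$

If $S\in P_j$ uses $\theta_{i,s}$, then every $x\in S\cap G$ satisfies

$$\eta\le\big|q^i\langle u_i,x\rangle-s\big|\le RB^{i-j}.$$

Since $R/B<\eta$, a nonempty $S\cap G$ forces $i\ge j$. Since $RB^M<q/2$, the set $S\cap G$ is $i$-thin. So (R2) holds, and Lemma A.2 proves (b). ∎

### D.3 Part (c)

Write $n=m^2$ with $m=2^T$. There is one example for each bit string $\sigma\in\{0,1\}^T$ and each *row* $s\in\{1,\dots,m\}$. For a small $\varepsilon\in(0,1/3)$, put

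$$z_1=\sum_{t=1}^T\sigma_t\varepsilon^t\in[0,\tfrac12],\qquad z_2=4s,\qquad x=z_2-z_1.$$

Let $f=4s$ on $[4s-1,4s+1]$, and let $\mathcal N_x=\{x\pm\varepsilon^{T+1}\}$ with weights $1/2$. The explanation $\theta_0+\theta_1x$ has loss

$$\ell_x(\theta)=\big(\theta_1z_1+(1-\theta_1)z_2-\theta_0\big)^2+\varepsilon^{2T+2}\theta_1^2.$$

For $0\le t<T$, grouping by the first $t$ bits with $\theta_1=1$ gives $\mathrm{OPT}_{2^t}\le5n\varepsilon^{2t+2}$. Grouping by rows with $\theta_1=0$ gives $\mathrm{OPT}_{2^T}=0$.

Let $P_0,\dots,P_T$ be cuts of one tree with $L(P_t)\le C\cdot\mathrm{OPT}_{2^t}$. Each group of $P_T$ has zero loss, so it has $\theta_1=0$ and lies in one row. For $t<T$, the differences between two examples in one group of $P_t$ satisfy

$$|\theta_1\Delta z_1+(1-\theta_1)\Delta z_2|\le2\sqrt{5Cn}\,\varepsilon^{t+1}<\varepsilon^t/4, \tag{8}$$

provided that $\varepsilon$ is small enough. There are two cases.

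- If $|\theta_1|<1/2$, then (8) forces $\Delta z_2=0$, so the group lies in one row.
- If $|\theta_1|\ge1/2$, then members of the group in the same row share their first $t$ bits. Otherwise we would have $\Delta z_2=0$ and $|\Delta z_1|\ge\varepsilon^t/2$, contrary to (8).

For an example $x$, let $t=t(x)$ be the first index at which its group $S\in P_t$ lies in one row. If $t\ge1$, its group in $P_{t-1}$ meets several rows. That group cannot be contained in $S$, so it contains $S$. The members of $S$ therefore share a row and their first $t-1$ bits, which gives $|S|\le m2^{1-t}$. This bound also holds when $t=0$.

Some value $t$ equals $t(x)$ for at least $m^2/(T+1)$ examples. For $k=2^t\le m$ we obtain

$$|P_t|\ge\frac{m\,2^{t-1}}{T+1}=\frac{k\sqrt n}{\log_2n+2}.$$

A $(C,K,\rho)$-faithful tree with $1\le\rho<2$ would give $Km^{\rho-1}\ge m/(2T+2)$, which fails for large $T$. So the exponent is at least 2. By (a) it is at most $\rho_2=2$. ∎
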